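# How Small Can the Screened Model Be? Network Autoregression with Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing screening theory for the network autoregression model treats the network as fixed, although links often depend on the attributes being screened. We determine how many false positives this dependence forces on any rule that retains all active features with probability $1-\alpha$. There are $n$ nodes and $p\ge n$ covariates. Covariates and errors are independent standard normal, and the coefficient vector has norm at most one. At most $s$ coefficients are nonzero, with squares at least $\gamma\ge C\log(p/\alpha)/n$. If the network may depend on both covariates and errors, and $s\gamma$ is below a constant, the minimax size of the screened model is exactly $2s$. If the network depends on the covariates but not the errors, has degrees at most $d$, and satisfies operator norm bounds, the minimax number of false positives lies between $\min\{s-1,\lfloor c\Psi\rfloor\}$ and $\min\{s,\lfloor C\Psi\rfloor\}$, where $\Psi=\gamma^{-1}\min\{1,d\log(1/\alpha)/n\}$. Explicit rules attain the upper bounds. Network-based sure independence screening can need order $1/\gamma$ false positives where these rules need none.

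*Key words and phrases:* Feature Screening, Homophily, Minimax Lower Bound, Network Autoregression.

## 1. Introduction

Network data often come with many nodal attributes, and the same attributes help to decide who is linked to whom. Pupils are placed in classes by test scores. Firms with similar balance sheets attract the same shareholders. We use the word homophily broadly for any such dependence of links on observed or unobserved attributes.

When attributes outnumber nodes, they are commonly screened before a model is fitted (Fan and Lv, 2008; Fan and Song, 2010). For the network autoregression model, Huang et al. (2021) introduced network-based sure independence screening (NW-SIS). They showed that it retains the true model $\mathcal M_T$ in a set of size $O(|\mathcal M_T|/\gamma^*_{\min})$, where $\gamma^*_{\min}$ is the minimal signal. Their theory takes the network to be nonrandom, but their hardest simulation, Example 4, makes the covariates and the network dependent. They close by asking for methods that identify the true model exactly after screening. Hu et al. (2025) allow features to affect links in a classification model and prove screening consistency there.

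A separate literature studies the network effect. It can be unidentified (Manski, 1993), confounded with latent homophily (Shalizi and Thomas, 2011), or poorly estimable when degrees grow (Lee, 2004; Hayes and Levin, 2024). These results do not say how many features must be retained, and NW-SIS was designed to avoid estimating the network effect. We know of no earlier lower bound on the screened model size under homophily.

This leaves two questions. How far can the size bound of NW-SIS be reduced when links depend on attributes? When can the true model be found exactly? We answer both for independent Gaussian covariates and errors, a bounded signal-to-noise ratio, at most $s$ active features, and squared coefficients at least $\gamma\gtrsim(\log p)/n$. At a fixed confidence level, the answers are as follows.

- However the network is formed, $2s$ features suffice. If links may depend on the errors and $s\gamma$ is small, no rule can do with $2s-1$, even when each node follows only one other node.
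- If links depend only on the covariates, degrees are at most $d$, and operator norm bounds hold, the unavoidable number of false positives has order $\min\{s,d/(n\gamma)\}$, up to rounding.

In particular, at the usual signal level $\gamma\asymp(\log p)/n$ and for $s\ge2$, exact recovery becomes impossible once $d$ exceeds a multiple of $\log p$.

We borrow three ideas. Searching for parameter values that give a sparse thresholded fit is due to Guo (2023), who used it for confidence intervals with invalid instruments. Recentering the profile score follows Martellosio and Hillier (2020). Our second-moment calculation adapts to perfect matchings the cycle argument for broken samples (Bai and Hsing, 2005; Jiao et al., 2025).

Section 2 gives the screening rules and the main theorems. Section 3 constructs the least favorable networks and compares the results with NW-SIS. Section 4 discusses limitations. All proofs are in the supplementary sections that follow it.

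## 2. Screening under Homophily

### 2.1 Model and Notations

Let $A=(a_{ij})\in\{0,1\}^{n\times n}$ be an adjacency matrix with zero diagonal and out-degrees $d_i=\sum_ja_{ij}\ge1$. Put $W=(a_{ij}/d_i)$. We observe $(Y,X,A)$, where $X\in\mathbb R^{n\times p}$ and
$$Y=\rho WY+X\beta+\varepsilon. \tag{2.1}$$
The true model is $\mathcal M_T=\{j:\beta_j\ne0\}$.

Write $X_j$ for the $j$th column of $X$. For $U\subset\{1,\dots,p\}$, let $X_U$ collect the columns in $U$, let $P_U$ be the projection on their span, and put $M_U=I-P_U$. Let $\mathbf 1_U$ be the indicator vector of $U$, and let $e_j$ be the $j$th unit vector. For $|t|<1$, define $S_t=I-tW$ and $G_t=WS_t^{-1}$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

Fix $\bar\rho\in(0,1)$ and $\tau>1/(1-\bar\rho)$. Positive constants $c,C,C_0,\dots$ depend only on $(\bar\rho,\tau)$. Those without subscripts may change between occurrences.

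### 2.2 Path Screening

NW-SIS ranks features by $\widehat R_j^2=\|HX_j\|^2/\|X_j\|^2$, where $H$ projects on the span of $Y$ and $WY$. In effect, each feature chooses its own most favorable value of $\rho$. We instead require one value to fit all features together.

Let $\lambda=\sqrt\gamma/8$, and define
$$z_j(t)=X_j^\top(Y-tWY)/n,\qquad \mathcal M(t)=\{j:|z_j(t)|>\lambda\}.$$
Call $t\in[-\bar\rho,\bar\rho]$ *admissible* if $|\mathcal M(t)|\le s$ and $|z_j(t)|\ge7\lambda$ for all $j\in\mathcal M(t)$. The admissible values form a compact set $\mathcal I_0$. For $\mathcal I\subset\mathcal I_0$, put $\mathcal M(\mathcal I)=\bigcup_{t\in\mathcal I}\mathcal M(t)$.

*Path screening* returns $\mathcal M(\mathcal I_0)$. Each $z_j$ is affine in $t$, so sorting its threshold crossings computes this set in $O(np+p\log p)$ operations.

*Refined path screening* also uses the estimator $\widehat\rho_U$ of Section 2.4. Let $D_0=C_1\{d\log(1/\alpha)/n\}^{1/2}$, with $C_1$ a large constant, and start from $\mathcal I=\mathcal I_0$. While $\mathcal I$ has diameter $D>D_0$, set $U=\mathcal M(\mathcal I)$ and replace $\mathcal I$ by
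$$\mathcal I\cap[\widehat\rho_U-D/4,\ \widehat\rho_U+D/4].$$
Then return $\mathcal M(\mathcal I)$. Each step at least halves the diameter, so there are $O(\log n)$ steps.

### 2.3 Theoretical Properties

We use four conditions.

**(C1) (Distribution)** The entries of $X$ and $\varepsilon$ are independent $N(0,1)$ variables.

**(C2) (Parameters)** $|\rho|\le\bar\rho$, $\|\beta\|\le1$, $|\mathcal M_T|\le s$, and $\beta_j^2\ge\gamma$ for $j\in\mathcal M_T$.

**(C3) (Minimum Signal)** $p\ge n$, $0<\alpha\le1/4$, $1\le s\le1/\gamma$, and $n\gamma\ge C_0\log(p/\alpha)$ for a sufficiently large $C_0$.

**(C4) (Observed Homophily)** The error $\varepsilon$ is independent of $(X,A)$. Almost surely, all in-degrees and out-degrees are at most $d$, $\|W\|\le\tau$, and $\|S_t^{-1}\|\le\tau$ for $|t|\le\bar\rho$.

Condition (C1) rules out collinearity, so the difficulty found below comes from the network. In (C2), $\gamma$ plays the role of $\gamma^*_{\min}$. Condition (C3) is the familiar signal level for support recovery without a network (Wainwright, 2009). Its restriction $s\le1/\gamma$ loses nothing, because $\|\beta\|\le1$. Condition (C4) allows any dependence of $A$ on $X$. Its norm bounds hold, for example, whenever $W$ is doubly stochastic.

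Let $\mathcal P$ be the class of all models (2.1) satisfying (C1) and (C2), with an arbitrary conditional law of $A$ given $(X,\varepsilon)$. Let $\mathcal P_d$ be the subclass satisfying (C4). For a class $\mathcal Q$, define $k^*(\mathcal Q)$ as the least integer $k$ for which some rule $\widehat{\mathcal M}=\widehat{\mathcal M}(Y,X,A)$ satisfies
$$P\big(\mathcal M_T\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}\setminus\mathcal M_T|\le k\big)\ge1-\alpha\quad\text{for all }P\in\mathcal Q. \tag{2.2}$$
This is a finite-sample form of strong screening consistency. The rule may use $\alpha$ and all quantities defining the class.

**Theorem 1.** *Assume (C3). Path screening satisfies (2.2) over $\mathcal P$ with $k=s$. If also $s\gamma\le\min(\bar\rho,1/20)^4$, then*
$$k^*(\mathcal P)=s.$$
*The lower bound holds already over models with $|\mathcal M_T|=s$ and all out-degrees equal to one.*

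Theorem 1 is proved in Section S2. In this range, the smallest size that can be guaranteed for the screened model is exactly $2s$. When links are independent of the errors, the answer depends on the degree.

**Theorem 2.** *Assume (C3) and $2\le d\le n-1$. Put $\Psi=\gamma^{-1}\min\{1,d\log(1/\alpha)/n\}$. Then*
$$\min\{s-1,\lfloor c\Psi\rfloor\}\ \le\ k^*(\mathcal P_d)\ \le\ \min\{s,\lfloor C\Psi\rfloor\}. \tag{2.3}$$
*If $d\log(1/\alpha)\le cn$, the $s$ on the right can be replaced by $s-1$. Refined path screening attains these upper bounds. The lower bound holds for undirected networks formed by a known mechanism.*

Theorem 2 is proved in Section S4. For $s\ge2$ and $d\log(1/\alpha)\le cn$, it gives three regimes.

| Range of $\Psi=d\log(1/\alpha)/(n\gamma)$ | Minimax number of false positives |
|---|---|
| $\Psi\le c$ | $0$ |
| $C\le\Psi\le Cs$ | of order $\Psi$ |
| $\Psi\ge Cs$ | exactly $s-1$ |

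In the last regime, the lower bound uses models with $|\mathcal M_T|=s$. The minimax model size is then exactly $2s-1$.

**Remark 1.** The lower bounds cover all rules, including screening followed by any variable selection method. They therefore limit the exact identification sought by Huang et al. (2021). They do not contradict that paper's theorems, which concern nonrandom networks.

### 2.4 Parameter Estimation

For a model $U$, let $\widehat\rho_U$ maximize
$$\ell_U(t)=-\int_0^t\operatorname{tr}(M_UG_x)\,dx-\tfrac12\|M_US_tY\|^2$$
over $|t|\le\bar\rho$. With $I$ in place of $M_U$, the first term would be $\log\det S_t$. The modification gives the score mean zero under (C4) whenever $U\supset\mathcal M_T$ is fixed.

**Proposition 1.** *Assume (C1)–(C4) and $d\le cn$. Let $U\supset\mathcal M_T$ be determined by $(X,A)$, with $|U|\le2s$. If $X$ satisfies parts (b) and (c) of Lemma 1 below, then for all $x>0$,*
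$$P(|\widehat\rho_U-\rho|>x\mid X,A)\le C\exp(-cx^2n/d).$$

The proof is in Section S3. A screened model also depends on $\varepsilon$, so Proposition 1 does not apply to it directly. We show that, with high probability, every model visited by the refinement belongs to a short list determined by $(X,A)$. This avoids both sample splitting and a logarithmic loss in (2.3).

## 3. Least Favorable Examples

### 3.1 Data Generation

The first two examples form links from one index $\xi=Xv$, where $\|v\|=1$. They give the lower bound in Theorem 2. The third gives the lower bound in Theorem 1.

**Example 1 (Tracked Groups).** Sort the nodes by $\xi_i$. Split them into consecutive groups with sizes between $\lfloor d/2\rfloor+1$ and $d+1$. Link all pairs within each group.

**Example 2 (Gaussian Kernel).** Fix a small $r\in(0,1)$. Given $\xi$, link each pair independently with probability
$$\frac d{2n}\exp\Big\{-\frac{r(\xi_i-\xi_j)^2}{2(1-r)}\Big\}.$$
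This is the Gaussian position model of Rastelli et al. (2016), with observed positions. If the graph has an isolated node or violates the bounds in (C4), use Example 1 instead.

In both examples $W\xi$ is nearly proportional to $\xi$. A change in $\rho$ can therefore be offset by moving $\beta$ along $v$, as in the reflection problem of Manski (1993). We choose $v$ so that this move exchanges one set of active features for another.

**Example 3 (Matched Pairs).** Let $n$ be even, and let $W=A$ be a uniformly random perfect matching. Independently, draw a standard normal $X$ and $\zeta\sim N(0,\varsigma^2I)$. Set
$$Y=X\theta_1+WX\theta_2+\zeta.$$
For suitable $(\theta_1,\theta_2,\varsigma)$, this law is close to two members of $\mathcal P$ with disjoint true models.

### 3.2 Comparison with NW-SIS

**Proposition 2.** *Assume (C3).*

*(i) For every model in $\mathcal P$, with probability at least $1-\alpha$, the set $\{j:\widehat R_j^2\ge\gamma/25\}$ contains $\mathcal M_T$ and has at most $800/\gamma$ elements.*

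*(ii) Let $s\ge2$, $\gamma\le c$ and $n\to\infty$. There are models in $\mathcal P_2$ with $\rho=0$ and $|\mathcal M_T|=2$ for which, with probability tending to one, NW-SIS ranks at least $\lfloor c/\gamma\rfloor$ inactive features above an active one.*

The proof is in Section S5. Under homophily, no choice of threshold removes the factor $1/\gamma$ from the size bound of NW-SIS. Yet $k^*(\mathcal P_2)=0$, by Theorem 2 and $\Psi\le2/C_0$. At the other extreme, when $d\asymp n$ and $s\asymp1/\gamma\to\infty$, Theorem 2 shows that NW-SIS is optimal up to a constant.

## 4. Conclusion

In the Gaussian model (C1)–(C3), homophily can force false positives on every screening rule, but never more than $s$ of them. Under (C4), their number is governed by the ratio of the degree to $n\gamma$.

Three problems remain. First, our upper bounds use independent covariates and known values of $s$, $\gamma$ and the error variance. The lower bounds extend to every larger class, but we have not proved matching upper bounds there. Second, the constant in the middle regime of Theorem 2 is undetermined. Third, we have not found the exact value of $k^*(\mathcal P)$ when $s\gamma$ exceeds the constant in Theorem 1.

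## Supplementary Materials

### S1. Useful Lemmas

We use Bernstein's inequality and two other standard facts.

- For a standard normal $N\times m$ matrix, the largest singular value exceeds $\sqrt N+\sqrt m+x$ with probability at most $e^{-x^2/2}$. If $m\le N$, the same bound holds for the smallest falling below $\sqrt N-\sqrt m-x$ (Davidson and Szarek, 2001).
- For fixed $B$ and $L>0$, the Hanson–Wright inequality gives $|\varepsilon^\top B\varepsilon-\operatorname{tr}B|\le C(\|B\|_F\sqrt L+\|B\|L)$ with probability at least $1-2e^{-L}$ (Vershynin, 2018).

Let $\eta\in(0,1)$ be the constant chosen in Section S3. The constant $C_0$ is chosen last. Note that (C3) forces $n\ge C_0$.

**Lemma 1.** *Under (C1)–(C3), the following hold with probability at least $1-e^{-cn\gamma}\ge1-\alpha/2$.*

*(a) $\max_j|z_j(\rho)-\beta_j|\le\lambda/2$ and $\|X\beta+\varepsilon\|\le2\sqrt n$.*

*(b) For all $|U|\le10^3/\gamma$, the singular values of $X_U$ lie in $[\sqrt n/2,2\sqrt n]$.*

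*(c) If $d\le cn$, then $\|P_Uw\|\le\eta\|w\|$ for all $|U|\le2s$ and all $w$ with at most $d$ nonzero entries.*

*Proof.* The variable $z_j(\rho)=X_j^\top(X\beta+\varepsilon)/n$ does not involve $A$. It is an average of independent subexponential variables with mean $\beta_j$. By Bernstein's inequality, (a) fails with probability at most $Cpe^{-cn\gamma}$.

Part (b) fails for a given $U$ with probability at most $2e^{-cn}$. There are at most $\exp(Cn/C_0)$ such sets.

For (c), enlarge $U$ to size $2s$, and let $B$ be a set of $d$ rows containing the support of $w$. By (b), $\|P_Uw\|\le2n^{-1/2}\|X_{B,U}\|\,\|w\|$. For small $c$ and large $C_0$,
$$\sqrt d+\sqrt{2s}\le\eta\sqrt n/4,\qquad \binom ndp^{2s}\le e^{\eta^2n/64}.$$
Each event $\|X_{B,U}\|>\eta\sqrt n/2$ then has probability at most $e^{-\eta^2n/32}$. Union bounds and (C3) complete the proof. ∎

**Lemma 2.** *Suppose Lemma 1(a) holds. Then $\rho\in\mathcal I_0$ and $\mathcal M(\rho)=\mathcal M_T$. Let $\mathcal I\subset\mathcal I_0$ be compact and contain $\rho$, and let $t'$ be a point of $\mathcal I$ farthest from $\rho$. Then $\mathcal M(\mathcal I)=\mathcal M_T\cup\mathcal M(t')$.*

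*Proof.* The first claim holds because $|\beta_j|\ge8\lambda$ on $\mathcal M_T$. Any $t\in\mathcal I$ equals $\rho+x(t'-\rho)$ with $|x|\le1$. If $j\notin\mathcal M_T\cup\mathcal M(t')$, then
$$|z_j(t)|=|(1-x)z_j(\rho)+xz_j(t')|\le3\lambda<7\lambda.$$
Since $t$ is admissible, $j\notin\mathcal M(t)$. ∎

**Lemma 3.** *Let $P_0,P_1\in\mathcal Q$, and suppose $k$ features are active under $P_1$ but inactive under $P_0$. If the laws of the data satisfy $\mathrm{TV}(P_0,P_1)<1/2$ or $\mathrm{KL}(P_0\|P_1)<\frac13\log(1/\alpha)$, then $k^*(\mathcal Q)\ge k$.*

*Proof.* Suppose a rule satisfies (2.2) with $k-1$. Let $E$ be the event that it omits one of the $k$ features. Then $P_0(E)\ge1-\alpha$ and $P_1(E)\le\alpha$. Since $\alpha\le1/4$, we get $\mathrm{TV}\ge1/2$. By data processing,
$$\mathrm{KL}\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge\frac13\log\frac1\alpha.\qquad∎$$

**Lemma 4.** *Let $n=2m$ and draw a uniform perfect matching. Given the matching, let the matched pairs $(Z_i,Z_{i'})$ be independent and jointly normal, with $N(0,I)$ marginals and cross-covariance $\Gamma$. Suppose $\Gamma$ is symmetric, has rank at most two, and $\|\Gamma\|_F\le1/2$. Then the law of $(Z_1,\dots,Z_n)$ is within total variation distance $\|\Gamma\|_F$ of $N(0,I)^{\otimes n}$.*

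*Proof.* Let $r_1,r_2$ be the possibly nonzero eigenvalues of $\Gamma$. By Mehler's formula, the likelihood ratio of one pair against independence is a symmetric kernel $K$ with eigenvalues $r_1^ir_2^j$, $i,j\ge0$. Hence $\operatorname{tr}K^{2l}\le1+\Lambda^l$, where
$$\Lambda=\frac1{(1-r_1^2)(1-r_2^2)}-1\le\frac{\|\Gamma\|_F^2}{1-\|\Gamma\|_F^2}.$$

The full likelihood ratio is the average over matchings of the product of $K$ over pairs. Its second moment is therefore an average over two independent matchings. Their union is a disjoint collection of even cycles, with a shared edge counted as a cycle of length two. A cycle of length $2l$ contributes the factor $\operatorname{tr}K^{2l}$.

Put $\pi_m=\prod_{i=1}^m(2i-1)/(2i)$ and $\pi_0=1$. Exposing the second matching edge by edge shows that the cycle through node 1 has length $2l$ with probability
$$\frac1{2m-2l+1}\prod_{i=1}^{l-1}\frac{2m-2i}{2m-2i+1}=\frac{\pi_{m-l}}{2m\pi_m}.$$
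So the second moment is at most $E_m$, where $E_0=1$ and
$$2m\pi_mE_m=\sum_{l=1}^m(1+\Lambda^l)\pi_{m-l}E_{m-l}.$$
This recursion gives $\sum_m\pi_mE_mx^m=(1-x)^{-1/2}(1-\Lambda x)^{-1/2}$. Since $\pi_j\pi_{m-j}\le\pi_m$,
$$E_m=\sum_{j=0}^m\Lambda^j\frac{\pi_j\pi_{m-j}}{\pi_m}\le\frac1{1-\Lambda}.$$
Thus the $\chi^2$ divergence is at most $\Lambda/(1-\Lambda)\le2\|\Gamma\|_F^2$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}/2$. ∎

**Lemma 5.** *Use Example 1 with $r=1$ if $d\le n^{1/3}$. Otherwise use Example 2 with a sufficiently small constant $r$. Then (C4) holds, and*
$$E\|W\xi-r\xi\|^2+E\|W\|_F^2\le Cn/d.$$

*Proof.* In Example 1, $W$ is symmetric and stochastic, so (C4) holds. Also $\|W\|_F^2=\sum_i1/d_i\le Cn/d$. Each $|(W\xi)_i-\xi_i|$ is at most the range of $\xi$ in the group of $i$. These ranges sum to at most $2\max_i|\xi_i|$. Hence, for $d\le n^{1/3}$,
$$E\|W\xi-\xi\|^2\le4(d+1)E\max_i\xi_i^2\le Cd\log n\le Cn/d.$$

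Now consider the graph of Example 2 before any replacement. Put $q=d/(2n)$ and $f(x)=\sqrt{1-r}\,e^{-rx^2/2}$, so that $E\{1/f(\xi_i)\}=1/(1-r)$. Completing the square gives two facts. Given $\xi_i$, the degree $d_i$ is $\mathrm{Bin}(n-1,qf(\xi_i))$. Given $\xi_i$ and the set of its neighbors, their indices are independent $N(r\xi_i,1-r)$. Therefore
$$E\big[\{(W\xi)_i-r\xi_i\}^2;\,d_i\ge1\big]\le E[1/d_i;\,d_i\ge1]\le E\frac2{d_i+1}\le E\frac2{nqf(\xi_i)}\le\frac Cd.$$

It remains to control the replacement. Take $r\le1/36$ and put $m_i=(n-1)qf(\xi_i)\le d/2$. Outside an event of probability $2n^{-2}$, all $\xi_i^2\le6\log n$, and then $m_i\ge cn^{1/4}$. By Bernstein's inequality, all $d_i$ lie in $[(1-r)m_i,(1+r)m_i]$ outside a further event of probability $2n\exp(-cn^{1/4})$. In that case $1\le d_i\le d$.

Given $\xi_j$, the variables $a_{ij}1\{\xi_i^2\le6\log n\}/m_i$, $i\ne j$, are independent and bounded by $Cn^{-1/4}$. Their means sum to at most $1/(1-r)$. Applying Bernstein's inequality again, all column sums of $W$ are at most $\kappa^2=(1+r)/(1-r)^2$, with total failure probability at most $Cn^{-2}$.

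The row sums equal one, so $\|W\|\le\kappa$. Choose $r$ so small that $\kappa\le\tau$, $\bar\rho\kappa<1$ and $1/(1-\bar\rho\kappa)\le\tau$. Then replacement has probability at most $Cn^{-2}$. After replacement, the quantity to be bounded is at most $4\|\xi\|^2+n$. By Cauchy–Schwarz, this adds at most $C$ to the expectation. ∎

### S2. Proof of Theorem 1

*Upper bound.* By Lemmas 1 and 2, with probability at least $1-\alpha$ we have $\mathcal M(\mathcal I_0)=\mathcal M_T\cup\mathcal M(t')$ for an admissible $t'$. By admissibility, $|\mathcal M(t')|\le s$.

*Lower bound.* First let $n$ be even. Put $\delta=(s\gamma)^{1/4}\le\min(\bar\rho,1/20)$. Take disjoint sets $U_+,U_-$ of size $s$, and define
$$\beta_\pm=\sqrt\gamma\,\mathbf 1_{U_\pm},\qquad\theta_1=\frac{\beta_++\beta_-}2,\qquad\theta_2=\frac{\beta_--\beta_+}{2\delta},\qquad w_\pm=\theta_2\mp\delta\theta_1.$$
Since $\theta_1^\top\theta_2=0$, we have $\|w_+\|^2=\|w_-\|^2=(\delta^2+\delta^6)/2\le\delta^2$.

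Let $Q$ be the law of Example 3 with $\varsigma^2=(1-\|w_+\|^2)/(1+\delta^2)$. Using $W^2=I$ and $\theta_1\mp\delta\theta_2=\beta_\pm$, we obtain
$$\varepsilon^\pm:=(I\mp\delta W)Y-X\beta_\pm=WXw_\pm+(I\mp\delta W)\zeta.$$
Fix a sign, and let $Z_i$ be the $i$th row of $(X,\varepsilon^\pm)$. Given the matching, each $Z_i$ is $N(0,I_{p+1})$, and distinct pairs are independent. Within a pair the cross-covariance is
$$\Gamma=\begin{pmatrix}0&w_\pm\\ w_\pm^\top&\mp2\delta\varsigma^2\end{pmatrix},\qquad\|\Gamma\|_F^2\le6\delta^2.$$

Define $P_\pm$ as follows. Draw $(X,\varepsilon)$ as in (C1). Draw $A$ from its conditional law under $Q$ given that $(X,\varepsilon^\pm)$ takes this value. Generate $Y$ from (2.1) with parameters $(\pm\delta,\beta_\pm)$. Then $P_\pm\in\mathcal P$.

The laws $P_\pm$ and $Q$ apply the same Markov kernel to the two laws compared in Lemma 4. Hence $\mathrm{TV}(P_\pm,Q)\le\sqrt6\,\delta$, and $\mathrm{TV}(P_+,P_-)\le5\delta$.

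For odd $n$, use this construction on the first $n-1$ nodes. Let node $n$ follow node 1, with fresh covariates $x_n$ and a fresh error. The two conditional laws of $Y_n$ are normal with variance one, and their means differ by $2\delta Y_1+x_n^\top(\beta_+-\beta_-)$. Under $Q$ we have $EY_1^2\le2$, so this difference has expected absolute value at most $3\delta$. The bound on total variation thus grows by at most $3\delta$.

In both cases $\mathrm{TV}(P_+,P_-)\le8\delta<1/2$, and Lemma 3 applies with $k=s$. ∎

### S3. Proof of Proposition 1

Condition on $(X,A)$. Write $M=M_U$, $G=G_\rho$, $\delta=t-\rho$, $\nu=MGX\beta$ and $F=\|W\|_F$. Note that $F^2\ge n/d$.

We have $MS_tY=M\varepsilon-\delta(\nu+MG\varepsilon)$ and $G_x-G=(x-\rho)G_xG$. It follows that
$$\ell_U(t)-\ell_U(\rho)=\delta V_1-\tfrac12\delta^2V_2-\tfrac12\delta^2\|\nu\|^2-K_M(t), \tag{S.1}$$
where
$$V_1=\nu^\top\varepsilon+\varepsilon^\top MG\varepsilon-\operatorname{tr}(MG),\qquad V_2=2\nu^\top G\varepsilon+\|MG\varepsilon\|^2-\|MG\|_F^2,$$
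$$K_M(t)=\tfrac12\delta^2\|MG\|_F^2+\int_\rho^t(x-\rho)\operatorname{tr}(MG_xG)\,dx.$$

*Step 1: curvature without projection.* Let $B=I-\delta G=S_tS_\rho^{-1}$. Since $\log\det B=-\int_\rho^t\operatorname{tr}G_x\,dx$,
$$K_I(t)=\tfrac12\{\operatorname{tr}(B^\top B)-n-\log\det(B^\top B)\}\ge c\|B^\top B-I\|_F^2.$$
Here we used $\|B\|\le1+2\tau^2$ and $y-1-\log y\ge c(y-1)^2$ on $(0,C]$.

With $u=(t+\rho)/2$ and $J=W+W^\top-2uW^\top W$, we have
$$S_\rho^\top(B^\top B-I)S_\rho=-\delta J.$$
If $u\le0$, then $J\ge W\ge0$ entrywise, so $\|J\|_F\ge F$. If $u>0$, then $(S_u^{-1})^\top JS_u^{-1}=G_u+G_u^\top\ge W$ entrywise, by the Neumann series. In that case $\|J\|_F\ge F/\tau^2$. Since $\|S_\rho\|\le1+\tau$, we conclude that $K_I(t)\ge c_1\delta^2F^2$ for all $|t|\le\bar\rho$, with $c_1\le1$.

*Step 2: effect of projection.* Each column of $W$ has at most $d$ nonzero entries. Lemma 1(c) gives $\|P_UW\|_F\le\eta F$, and so $\|P_UG_x\|_F\le\eta\tau F$. Also $\|G\|_F\le\tau F$. Hence $|K_M(t)-K_I(t)|\le\eta\tau^2\delta^2F^2$. Choosing $\eta=c_1/(2\tau^2)$ gives $K_M(t)\ge c_1\delta^2F^2/2$.

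*Step 3: random terms.* Put $N^2=\|\nu\|^2+F^2$. Each of $V_1,V_2$ is a linear form plus a centered quadratic form. The linear forms have standard deviation at most $C\|\nu\|$. The quadratic forms have Frobenius norm at most $CF$ and operator norm at most $C$. So for $0<L\le F^2$, we have $|V_1|+|V_2|\le CN\sqrt L$ with probability at least $1-Ce^{-L}$.

On this event, evaluate (S.1) at $t=\widehat\rho_U$ and use $|\delta|\le2$. This gives
$$0\le C|\delta|N\sqrt L-c\delta^2N^2.$$
Thus $|\delta|\le C_2\sqrt L/F$, where we may take $C_2\ge2$. For $x\le2$, set $L=(xF/C_2)^2$. For $x>2$ there is nothing to prove. ∎

### S4. Proof of Theorem 2

*Lower bound.* Let $k=\min\{s-1,\lfloor c_2\Psi\rfloor\}$ with $c_2$ small, and assume $k\ge1$. Take disjoint sets $B_0,B_1\subset\{2,\dots,p\}$ of size $k$. Put $\Delta=\sqrt{2k\gamma}\le\sqrt{2c_2}$ and
$$\beta^{(0)}=\tfrac12e_1+\sqrt\gamma\,\mathbf 1_{B_0},\qquad\beta^{(1)}=(\tfrac12-\Delta)e_1+\sqrt\gamma\,\mathbf 1_{B_1},\qquad v=\frac{\beta^{(0)}-\beta^{(1)}}{\sqrt2\,\Delta}.$$
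Then $\|v\|=1$ and $\omega:=v^\top\beta^{(0)}=(1+\Delta)/\sqrt8$. Form the network from $\xi=Xv$ as in Lemma 5, and set $\delta=\sqrt2\Delta/(r\omega)\le4\Delta/r$.

Let $P_0$ and $P_1$ have parameters $(0,\beta^{(0)})$ and $(\delta,\beta^{(1)})$, with this common law of $(X,A)$. For small $c_2$ we have $\Delta\le1/4$ and $\delta\le\min\{\bar\rho,1/(2\tau)\}$. Both models then lie in $\mathcal P_d$.

Given $(X,A)$, the vector $S_\delta Y$ is $N(S_\delta X\beta^{(0)},S_\delta S_\delta^\top)$ under $P_0$ and $N(X\beta^{(1)},I)$ under $P_1$. Since $\operatorname{tr}W=0$, the conditional divergence is
$$\tfrac12\|S_\delta X\beta^{(0)}-X\beta^{(1)}\|^2+\tfrac12\delta^2\|W\|_F^2+\sum_{m\ge2}\frac{\delta^m\operatorname{tr}W^m}m.$$
The series is at most $\delta^2\|W\|_F^2$, because $|\operatorname{tr}W^m|\le\tau^{m-2}\|W\|_F^2$. Also $\beta^{(0)}-\beta^{(1)}=\delta r\omega v$, so
$$S_\delta X\beta^{(0)}-X\beta^{(1)}=-\delta\{\omega(W\xi-r\xi)+WX(\beta^{(0)}-\omega v)\}.$$
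The vector $X(\beta^{(0)}-\omega v)$ is independent of $(\xi,A)$, with independent centered entries of variance at most one. Taking expectations and using Lemma 5,
$$\mathrm{KL}(P_0\|P_1)\le C\delta^2n/d\le Ck\gamma n/d\le Cc_2\log(1/\alpha).$$
For small $c_2$, Lemma 3 gives $k^*(\mathcal P_d)\ge k$.

*Upper bound, Step 1: the list of models.* Let $g=X^\top G_\rho X\beta/n$, which is determined by $(X,A)$. Then
$$z_j(t)=z_j(\rho)-(t-\rho)(g_j+X_j^\top G_\rho\varepsilon/n).$$
Under Lemma 1(b), $X_j^\top G_\rho\varepsilon/n$ is conditionally normal with mean zero and variance at most $4\tau^4/n$. By (C3), all these variables are at most $\lambda/4$ in absolute value, except with probability $\alpha/4$. Thus, with probability at least $1-3\alpha/4$, the conclusions of Lemma 1 hold and
$$|z_j(t)-\beta_j+(t-\rho)g_j|\le\lambda\quad\text{for all }j\text{ and }|t|\le\bar\rho. \tag{S.2}$$

On this event, for admissible $t$ and $j\notin\mathcal M_T$,
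$$j\in\mathcal M(t)\Rightarrow|(t-\rho)g_j|\ge6\lambda,\qquad j\notin\mathcal M(t)\Rightarrow|(t-\rho)g_j|\le2\lambda. \tag{S.3}$$
For integers $m\ge0$, define $U_m=\mathcal M_T\cup\{j:|g_j|\ge2^{m+1}\lambda\}$. These sets do not depend on $\varepsilon$. By (S.3), every admissible $t$ with $2^{-m}<|t-\rho|\le2^{1-m}$ satisfies
$$\mathcal M_T\cup\mathcal M(t)=U_m. \tag{S.4}$$

*Step 2: the refinement keeps $\rho$.* If $D_0\ge2$, no refinement step is made. Otherwise $d\le4n/C_1^2$, so Proposition 1 applies for large $C_1$. Consider the event that $|\widehat\rho_{U_m}-\rho|\le2^{-m-2}$ for every $m$ with $2^{-m}>D_0/4$ and $|U_m|\le2s$. On parts (b) and (c) of Lemma 1, its conditional failure probability is at most
$$\sum_{i\ge0}C\exp\{-cC_1^24^i\log(1/\alpha)\}\le\alpha/4$$
for large $C_1$. Work on this event as well.

Suppose the current set $\mathcal I$ contains $\rho$ and has diameter $D>D_0$. Its farthest point $t'$ from $\rho$ satisfies $D/2\le|t'-\rho|\le D$. The corresponding $m$ in (S.4) has $D_0/4<2^{-m}<D$. By Lemma 2, $\mathcal M(\mathcal I)=U_m$ and $|U_m|\le2s$. Hence $|\widehat\rho_{U_m}-\rho|\le D/4$, and the next set also contains $\rho$.

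*Step 3: counting false positives.* By induction and Lemma 2, with probability at least $1-\alpha$ the output is $\mathcal M_T\cup\mathcal M(t')$. Here $t'$ is admissible and $\delta:=|t'-\rho|\le\min(2,D_0)$.

Let $B=\mathcal M(t')\setminus\mathcal M_T$, so that $|B|\le s$. Lemma 1(b) gives $\|g_U\|\le4\tau^2\|\beta\|$ whenever $|U|\le s$. By (S.3),
$$36\lambda^2|B|\le16\tau^4\delta^2\|\beta\|^2. \tag{S.5}$$
Thus $|B|\le C\Psi$, which proves (2.3).

Finally, suppose $|B|=s$. Then $\beta\ne0$ by (S.5), and $\mathcal M(t')$ is disjoint from $\mathcal M_T$. For $j\in\mathcal M_T$, (S.2) gives $\delta|g_j|\ge|\beta_j|-2\lambda\ge\frac34|\beta_j|$. Summing squares yields $\delta\ge3/(16\tau^2)$. This contradicts $\delta\le D_0$ when $d\log(1/\alpha)\le cn$. ∎

### S5. Proof of Proposition 2

(i) Work on the event of Lemma 1. The range of $H$ contains $X\beta+\varepsilon$. So for $j\in\mathcal M_T$,
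$$\widehat R_j^2\ge\frac{n^2z_j(\rho)^2}{\|X_j\|^2\|X\beta+\varepsilon\|^2}\ge\frac{49\lambda^2}{16}>\frac\gamma{25}.$$
For the size we use the usual eigenvalue argument (Fan and Song, 2010). If $U$ is any set of at most $10^3/\gamma$ retained features, then
$$|U|\,n\gamma/100\le\|HX_U\|_F^2\le2\|X_U\|^2\le8n.$$
Hence no set of $\lfloor800/\gamma\rfloor+1$ features is retained.

(ii) Let $k=\lfloor c_3/\gamma\rfloor\ge1$ with $c_3$ small, and put $U=\{3,\dots,k+2\}$. Take
$$\rho=0,\qquad\beta=\tfrac12e_1+\sqrt\gamma\,e_2,\qquad v=(e_1+\mathbf 1_U/\sqrt k)/\sqrt2,$$
and use Example 1 with $d=2$. Put $\omega=v^\top\beta=1/\sqrt8$. Then $Y=\omega\xi+y$, where $y$ is independent of $(\xi,A)$ and has independent normal entries with variance $\sigma_y^2\in[1,2]$. Gaussian regression gives
$$X_j=v_j\xi+b_jy+\zeta_j,\qquad b_j=(\beta_j-\omega v_j)/\sigma_y^2,$$
where $\zeta_j$ is independent of $(\xi,y)$ and has independent normal entries of variance at most one.

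The matrix $W$ is symmetric with $\|W\|=1$ and $\operatorname{tr}W=0$. As in Lemma 5, $E\|W\xi-\xi\|^2\le C\log n$. Chebyshev's inequality then gives $\xi^\top WY/n\to\omega$ and $y^\top WY/n\to0$ in probability.

The projection $H$ has rank at most two and is a function of $(\xi,y)$. So with probability tending to one, $\max_j\|H\zeta_j\|\le C\sqrt{\log p}\le\sqrt{n\gamma}$, and both $\|WY\|$ and $\|y\|$ are at most $2\sqrt n$. For $j\in U$ we have $|b_j|\le v_j=1/\sqrt{2k}$. Projecting on $WY$ shows that, with probability tending to one,
$$\min_{j\in U}\|HX_j\|\ge\frac1{16}\sqrt{\frac nk}-\sqrt{n\gamma},\qquad\text{whereas}\qquad\|HX_2\|\le3\sqrt{n\gamma}.$$
By Lemma 1(b), column norms differ by a factor of at most four. For small $c_3$, it follows that $\widehat R_j^2>\widehat R_2^2$ for every $j\in U$. ∎
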